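# Uniqueness and an algebraic solution for the symmetric CP decomposition with many banded circulant blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-$P$ Volterra kernel of a parallel Wiener–Hammerstein system with $K$ branches has a Candecomp/PARAFAC decomposition whose factors consist of $K$ banded circulant blocks. We ask how many blocks one such tensor determines when the input filters, of length $L$, and the output filters, of length $R$, are all unknown and generic. Counting parameters gives an upper bound $K^*$ of order $L^{P-1}$. For $P\ge3$, $L\ge6$ and every $R$, we prove uniqueness whenever $K\le K^*-\min(R,L)-1$. We then give an algebraic method for noiseless data, which uses polynomially many arithmetic operations and one eigendecomposition. For $P\ge2$, $L\ge3$ and $R\ge m^2L$, where $m=\binom{L+P-2}{P-1}$, it recovers any $K\le m-1$ generic blocks, which is exactly the range of generic uniqueness. For $P\ge3$, $L\ge 6$ and arbitrary $R$, it recovers a number of blocks of order $\min(R,\sqrt{RL^{P-2}},L^{P-1})$.

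**Key words.** Candecomp/PARAFAC decomposition, circulant matrices, identifiability, secant varieties, parallel Wiener–Hammerstein systems

**AMS subject classifications.** 15A69, 14N07, 93B30

## 1. Introduction

The usefulness of the Candecomp/PARAFAC decomposition (CPD) for estimation depends on two things: the factors must be determined by the tensor, and they must be computable from it. Known structure in the factors can help with both.

Convolution leads to circulant structure. Kibangou and Favier [11] and Sørensen and Comon [18] gave subspace methods for a CPD with banded factors. Goulart and Favier [8] reduced the CPD with circulant factors to monomial equations. They applied this to a Wiener–Hammerstein system, which is a static nonlinearity placed between two linear filters, with the output filter assumed known. They proposed extending their approach to other decompositions with related structure.

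A single Wiener–Hammerstein branch is a restrictive model, whereas sums of branches approximate a wide class of nonlinear systems [16, 17]. Dreesen et al. [6] observed that the Volterra kernels of such a sum have a CPD whose factors contain one circulant block per branch. They fit this model by iterative optimization, and Usevich et al. [20] fit a related formulation by alternating least squares. To our knowledge, it has not been determined how many branches a kernel identifies, or whether that many can be computed efficiently.

This paper addresses both questions. Let $P$ be the order of the kernel, and let $L$ and $R$ be the lengths of the input and output filters. Put

$$
m=\binom{L+P-2}{P-1},\qquad n=\binom{L+P-1}{P},\qquad K^*=\frac{m(R-1)+n}{L+R-1}. \tag{1.1}
$$

For $P,L\ge2$ we have $m/P<K^*<m$, and more than $K^*$ generic branches are never identifiable. We prove the following for generic filters and exact data.

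1. If $P\ge3$ and $L\ge6$, then for every $R$ the decomposition is unique when $K\le K^*-\min(R,L)-1$ (Theorem 3.4). The parameter count is therefore asymptotically sharp as $L\to\infty$, uniformly in $R$.
2. If $P\ge2$, $L\ge3$ and $R\ge m^2L$, the decomposition is unique if and only if $K\le m-1$. An algebraic method of polynomial cost computes it in this whole range (Corollary 3.9(a)).
3. If $P\ge3$ and $L\ge6$, then for every $R$ the same method succeeds when $K\le c_P\min(R,\sqrt{RL^{P-2}},L^{P-1})$, where $c_P>0$ depends only on $P$ (Corollary 3.9(b)).

For instance, a cubic kernel with $R=L$ determines about $L^2/3$ branches. Kruskal's condition [12] covers at most two.

Section 2 describes the model and the two uniqueness results that we quote. Section 3 turns the decomposition into polynomial equations, studies their solutions, presents the method and compares it with earlier work. Examples are given in §4, and §5 lists what remains open.

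*Notational conventions:* Vectors and tensors are complex and indexed from zero. For $w\in\mathbb C^L$ we set $w_i=0$ when $i\notin\{0,\dots,L-1\}$. For a multiset $\iota$ of indices, $w^\iota=\prod_{i\in\iota}w_i$, and $\iota+j$ is obtained by adding $j$ to every element. A vector $h\in\mathbb C^R$ is identified with the polynomial $h(s)=\sum_r h_rs^r$. A property is *generic* if it holds on a nonempty Zariski open set. It then also holds for almost all real parameters.

## 2. Review of the model and of generic uniqueness

### 2.1. Basic definitions

Let $P,L\ge2$, $R\ge1$ and $M=L+R-1$. For $w\in\mathbb C^L$, let $\mathbf C(w)=[w_{i-r}]\in\mathbb C^{M\times R}$ be the tall circulant matrix generated by $w$ padded with zeros. For $h\in\mathbb C^R$, the *block*

$$
\mathcal B(w,h)=[\![\,\mathbf C(w)\operatorname{diag}(h),\mathbf C(w),\dots,\mathbf C(w)\,]\!]
$$

is the symmetric tensor of order $P$ whose entry at the multiset $\iota$ is $\sum_r h_rw^{\iota-r}$. It is the Volterra kernel of the cascade formed by the filter $w$, the map $x\mapsto x^P$ and the filter $h$ [8, §5.3]. We study decompositions

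$$
\mathcal T=\sum_{k=1}^K\mathcal B(w_k,h_k), \tag{2.1}
$$

which are CPDs with $KR$ rank-one terms. We write $w_{k,i}$ for the entries of $w_k$. The decomposition (2.1) is *unique* if every decomposition of $\mathcal T$ into at most $K$ blocks consists of the same $K$ blocks, up to order.

### 2.2. Two results on generic uniqueness

The first result is the theorem of Alexander and Hirschowitz. In degree at least three, all its exceptional cases have at most five variables.

**Theorem 2.1** ([2]). *Let $e\ge3$, $L\ge6$ and $jL\le\binom{L+e-1}{e}$. The tangent spaces to $\{w^{\otimes e}:w\in\mathbb C^L\}$ at $j$ generic points span a space of dimension $jL$.*

The second is due to Massarenti and Mella. We state it for affine cones.

**Theorem 2.2** ([14, Theorem 1.5]). *Let $Y$ be an irreducible closed cone spanning $\mathbb C^N$. Suppose that its tangent spaces at $K+1$ generic points span a space of dimension $(K+1)\dim Y$. Suppose also that the Gauss map, which sends a smooth point of $\mathbb P(Y)$ to its tangent space, is generically finite. Then a generic sum of $K$ points of $Y$ has only one expression as such a sum, up to order.*

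## 3. Algebraic solution for a CPD with banded circulant blocks

### 3.1. Derivation of the polynomial equations

A *pattern* is a multiset $\alpha=\{0=\alpha_1\le\dots\le\alpha_P\le L-1\}$. There are $m$ patterns. Put $d_\alpha=L-1-\alpha_P$. Every $P$-multiset in $\{0,\dots,L-1\}$ has exactly one expression $\alpha+j$ with $0\le j\le d_\alpha$. Hence

$$
\Delta:=\sum_\alpha d_\alpha=n-m=\frac{m(L-1)}{P}.
$$

The nonzero entries of $\mathcal T$ lie on the diagonals $\{\alpha+i:i\ge0\}$. Define

$$
t_\alpha(s)=\sum_i\mathcal T[\alpha+i]\,s^i,\qquad \mu_\alpha(w;s)=\sum_{j=0}^{d_\alpha}w^{\alpha+j}s^j .
$$

Collect these polynomials into vectors $t$ and $\mu(w)$ of length $m$. Then (2.1) is equivalent to

$$
t(s)=\sum_{k=1}^K h_k(s)\,\mu(w_k;s). \tag{3.1}
$$

We also set $\mu_\alpha(w;\infty)=w^{\alpha+d_\alpha}$.

**Lemma 3.1.**

*(a) The coefficients of $\mu(w)$ are the $n$ monomials of degree $P$ in $w$, each occurring once. For each $s\in\mathbb C\cup\{\infty\}$, the vectors $\mu(w;s)$ span $\mathbb C^m$.*

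*(b) The vector $\mu(w;0)$ is $w_0$ times the vector of all monomials of degree $P-1$ in $w$.*

*(c) For $s\in\mathbb C\setminus\{0\}$, the map $\mu(\cdot\,;s)$ agrees with $\mu(\cdot\,;1)$ up to invertible diagonal changes of coordinates. It defines a finite morphism $\mathbb P^{L-1}\to\mathbb P^{m-1}$.*

*Proof.* Part (b) and the first claim of (a) follow from the definitions. For fixed $s$, the $\mu_\alpha(\cdot\,;s)$ are nonzero forms with no monomial in common. They are therefore linearly independent, which proves the rest of (a).

For (c), take $\lambda^P=s$ and $w'_i=\lambda^iw_i$. Then $\mu_\alpha(w';1)=\lambda^{\alpha_1+\dots+\alpha_P}\mu_\alpha(w;s)$. Next, with $W(z)=\sum_iw_iz^i$, we have

$$
W(z_1)\cdots W(z_P)=\sum_\alpha\mu_\alpha(w;z_1\cdots z_P)\,\sigma_\alpha(z),
$$

where $\sigma_\alpha$ is the monomial symmetric polynomial with exponents $\alpha$. If $w\ne0$, there are non-roots $z_1,\dots,z_P$ of $W$ with product $s$, so $\mu(w;s)\neq0$. Forms of the same positive degree with no common zero define a finite morphism. ∎

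Let $Y=\{h\mu(w)\}$ be the set of blocks. It is the cone over the image of a morphism from $\mathbb P^{L-1}\times\mathbb P^{R-1}$. Thus it is closed and irreducible, of dimension at most $L+R-1$. By (a), it spans the space of polynomial vectors with $\deg t_\alpha\le R-1+d_\alpha$, whose dimension is

$$
N=m(R-1)+n .
$$

If $w_0w_{L-1}\ne0$ and $h\neq0$, a block determines $(w,h)$ up to the scaling $(\lambda w,\lambda^{-P}h)$. Indeed, the pattern $\{0,\dots,0,L-1\}$ gives $h$ up to scale, and (a) then gives $w$.

### 3.2. Characterization of the solutions

We shall reduce the uniqueness question to $R$ smaller problems. The first $R-1$ come from evaluating (3.1) at a point, and the last concerns ordinary symmetric tensors. The next lemma deals with one evaluation.

Write $\partial_v\mu(w)$ for the derivative of $\mu$ at $w$ in the direction $v$, and set $T(w;s)=\{\partial_v\mu(w;s):v\in\mathbb C^L\}$. This space contains $\mu(w;s)$ by homogeneity.

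**Lemma 3.2.** *Let $P\ge3$, $L\ge6$, $s\in\mathbb C\setminus\{0\}$ and $jL\le m$. If $P=3$, assume also that $3j\le L$. Then $T(w_1;s)+\dots+T(w_j;s)$ has dimension $jL$ for generic $w_1,\dots,w_j$.*

*Proof.* By Lemma 3.1(c), one example at one nonzero value of $s$ suffices.

Let $P\ge4$. By Lemma 3.1(b), if $w_0\ne0$ then $T(w;0)$ is the tangent space to the cone of $(P-1)$th powers. Theorem 2.1 gives the claim at $s=0$, and it persists for small $s\neq0$.

Let $P=3$. Tangent spaces to the cone of squares intersect, so a different argument is needed. Take $s=1$ and $j\ge1$. Regard $V=\mathbb C^L$ as the space of linear forms in variables $e_0,\dots,e_{L-1}$, and define a linear map

$$
\pi:\operatorname{Sym}^3V\to\operatorname{Sym}^2V,\qquad \pi(e_ae_be_c)=e_{b-a}e_{c-a}\quad(a\le b\le c).
$$

Multinomial coefficients are invariant under shifts of the indices. So, after a fixed diagonal scaling, $\mu(w;1)=\pi(w^3)$ and $T(w;1)=\pi(w^2V)$.

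Choose the $j$ points $e_0$ and $e_0+\varepsilon\varphi_k$, $1\le k<j$, where $\Phi=\operatorname{span}(e_0,\varphi_1,\dots,\varphi_{j-1})$ has dimension $j$. Put $f_k=2e_0\varphi_k+\varepsilon\varphi_k^2$. For $\varepsilon\ne0$, the sum of the spaces $w^2V$ is

$$
S=e_0^2V+\sum_kf_kV .
$$

From $f_ke_0$ we see that $e_0\varphi_k^2\in S$. From $f_k\varphi_k$ and $f_k\varphi_l-f_l\varphi_k$ we then see that $S$ contains the $\binom j2$ cubics

$$
\varphi_k^3\quad(1\le k<j),\qquad \varphi_k^2\varphi_l-\varphi_k\varphi_l^2\quad(1\le k<l<j). \tag{3.2}
$$

At $\varepsilon=0$, the images under $\pi$ of $e_0^2V$ and the $f_kV$ span $\Phi V$, which has dimension $jL-\binom j2$. It therefore suffices to make the images of (3.2) independent in $\operatorname{Sym}^2V/\Phi V=\operatorname{Sym}^2(V/\Phi)$. Then $\dim\pi(S)=jL$ for small $\varepsilon\ne0$.

Put

$$
q_k=L-k,\qquad p_k=j-1+k,\qquad \psi_k=e_{q_k}+\delta e_{p_k},\qquad \varphi_k=\eta^k\psi_k .
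$$

Since $3j\le L$, we have $1\le p_k\le L-j<q_l$ for all $k,l$. The space $V/\Phi$ does not depend on $\eta\ne0$. It has basis $e_1,\dots,e_{L-j}$, and $e_{q_k}=-\delta e_{p_k}$ in it. Rescaling (3.2) and letting $\eta\to0$, we may replace these cubics by $\psi_k^2\psi_l$ with $k\le l$.

A cubic monomial with a repeated index is sent by $\pi$ to a multiple of $e_0$ or to the square of a variable. In $\operatorname{Sym}^2(V/\Phi)$ we obtain

$$
\pi(\psi_k^3)=3\delta\,e_{L-j+1-2k}^2 .
$$

For $k<l$ we obtain, modulo the span of the squares of the basis vectors,

$$
\pi(\psi_k^2\psi_l)\equiv2\delta\,e_{L-j+1-2k}\,e_{L-j+1-k-l}+O(\delta^2).
$$

All the indices shown lie in $\{1,\dots,L-j\}$. The first family consists of distinct squares. The leading monomials of the second family are not squares. They are distinct, because the larger index determines $k$ and the smaller then determines $l$. The images are therefore independent for small $\delta\ne0$. ∎

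We now combine the evaluations, choosing the output filters from a Newton basis.

**Proposition 3.3.** *Let $P\ge3$, $L\ge6$ and*

$$
K\le m,\qquad K\le(R-1)\left\lfloor\frac{m-K}{L-1}\right\rfloor+\left\lfloor\frac{n-K}{L-1}\right\rfloor . \tag{3.3}
$$

*Then the tangent spaces to $Y$ at $K$ generic points span a space of dimension $K(L+R-1)$.*

*Proof.* By (3.3), we can partition $\{1,\dots,K\}$ into possibly empty sets $J_1,\dots,J_R$ with

$$
K+(L-1)|J_r|\le m\quad(r<R),\qquad K+(L-1)|J_R|\le n . \tag{3.4}
$$

If $KL\le n$, we put every index in $J_R$. If $KL>n$ and $P=3$, then $m-K<m-n/L=(L^2-1)/3$. In both cases, when $P=3$ we have $3|J_r|\le L$ for $r<R$.

Fix distinct nonzero numbers $s_1,\dots,s_{R-1}$ and generic $w_1,\dots,w_K$. Let $V_k$ be a complement of $\mathbb Cw_k$ in $\mathbb C^L$. Consider the family

$$
\mathcal F_r=\{\mu(w_k):1\le k\le K\}\cup\{\partial_v\mu(w_k):k\in J_r,\ v\text{ in a basis of }V_k\}.
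$$

For $r<R$, the values of $\mathcal F_r$ at $s_r$ are linearly independent. Indeed, the members with $k\in J_r$ are independent by Lemma 3.2. Each remaining generic vector $\mu(w_k;s_r)$ raises the dimension by one, by Lemma 3.1(a) and (3.4). Likewise, Theorem 2.1 with $e=P$ shows that $\mathcal F_R$ is linearly independent over $\mathbb C$ as a family of polynomial vectors.

For $k\in J_r$, set $h_k(s)=\prod_{i<r}(s-s_i)$. Suppose that

$$
\sum_k g_k\,\mu(w_k)+\sum_kh_k\,\partial_{v_k}\mu(w_k)=0,\qquad \deg g_k<R,\quad v_k\in V_k . \tag{3.5}
$$

If $R>1$, evaluation at $s_1$ gives a linear relation among the values of $\mathcal F_1$. Hence $g_k(s_1)=0$ for all $k$, and $v_k=0$ for $k\in J_1$. We may now divide (3.5) by $s-s_1$, which lowers the degree of every $g_k$ and every remaining $h_k$.

Repeat this with $s_2,\dots,s_{R-1}$. What remains is a relation with constant coefficients among the members of $\mathcal F_R$. So all $g_k$ and $v_k$ vanish.

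The differential of $(w_k,h_k)_k\mapsto\sum_kh_k\mu(w_k)$ thus has rank at least $K(L+R-1)$ at this point, and hence at a generic point. Since $\dim Y\le L+R-1$, the claim follows. ∎

**Theorem 3.4.** *Let the filters in (2.1) be generic.*

*(a) Let $P\ge3$ and $L\ge6$. If (3.3) holds with $K+1$ in place of $K$, the decomposition is unique. In particular, it is unique if*

$$
K\le K^*-\min(R,L)-1 .
$$

*(b) For any $P,L\ge2$, if $K>K^*$ then $\mathcal T$ has infinitely many decompositions into $K$ blocks.*

*Proof.* A generic block determines $(w,h)$ up to one scaling, so $\dim Y=L+R-1$. If $K>K^*$, then $\dim Y^K>N$, and the fibres of the summation map have positive dimension. This proves (b).

For (a), Proposition 3.3 and Theorem 2.2 leave only the Gauss map to check. If $R=1$, the tangent space at $w^P$ consists of the forms $w^{P-1}v$, and it determines $w$ up to scale.

Let $R\ge2$. The tangent space at a generic point $h\mu(w)$ is

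$$
\Theta=\{g\mu(w)+h\,\partial_v\mu(w):\deg g<R,\ v\in\mathbb C^L\}.
$$

Let $\Theta(s)\subset\mathbb C^m$ be its space of values at $s$. By Lemma 3.1(b), $\dim\Theta(0)=L$, so the set $Z=\{s:\dim\Theta(s)\le1\}$ is finite. At a root $s_0$ of $h$, which is nonzero, we have $\Theta(s_0)=\mathbb C\mu(w;s_0)$. Thus all roots of $h$ lie in $Z$, and $\Theta$ leaves finitely many choices for $h$ up to scale. By Lemma 3.1(c), the line $\Theta(s_0)$ leaves finitely many choices for $w$ up to scale. The Gauss map is therefore generically finite.

Finally, let $K'=K+1\le K^*-\min(R,L)$. Then $K'<m$. Also $K'(L+R-1)\le N-RL$, because $L+R-1\ge\max(R,L)$. Take the right side of the second inequality in (3.3), written for $K'$, and multiply it by $L-1$. The result is at least

$$
N-RK'-R(L-2)\ \ge\ K'(L-1).
$$

So $K'$ satisfies (3.3). ∎

### 3.3. The algebraic method

Equation (3.1) describes $m$ outputs of a convolutive mixture with inputs $h_1,\dots,h_K$. This suggests recovering the span of the $h_k$ first, by the row-span intersection used in blind equalization [21], and then separating them with a matrix pencil [13]. The rows of this mixture have different degrees $d_\alpha$, and we use more shifts of the rows of low degree.

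Fix an integer $D\ge0$. Let $\mathbf A_D$ be the matrix with rows $(\alpha,i)$, $0\le i\le D-d_\alpha$, columns $(k,r)$, $0\le r\le D$, and entries $w_k^{\alpha+r-i}$. By (3.1),

$$
s^it_\alpha=\sum_{k,r}[\mathbf A_D]_{(\alpha,i),(k,r)}\;s^rh_k . \tag{3.6}
$$

We use three conditions.

- **(A)** $\mathbf A_D$ has full column rank.
- **(B)** The polynomials $s^rh_k$, for $1\le k\le K$ and $0\le r\le D+1$, are linearly independent.
- **(C)** The ratios $w_{k,L-2}/w_{k,L-1}$ are distinct.

Column $(k,0)$ of $\mathbf A_D$ is a multiple of $w_{k,0}$, and column $(k,D)$ is a multiple of $w_{k,L-1}$. So (A) implies that both of these entries are nonzero.

**Table 1.** *The algebraic method. The inputs are $\mathcal T$, $L$ and $D$.*

| Step | Operation |
|---|---|
| 1 | Form $\mathcal R=\operatorname{span}\{s^it_\alpha:0\le i\le D-d_\alpha\}$. |
| 2 | Compute a basis $g_1,\dots,g_K$ of $\mathcal H=\{g:\ s^rg\in\mathcal R\text{ for }0\le r\le D\}$. |
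| 3 | For each $\alpha$ with $d_\alpha\le D+1$, solve $t_\alpha=\sum_l\sum_{j=0}^{d_\alpha}x_l[\alpha+j]\,s^jg_l$ for the numbers $x_l[\alpha+j]$. |
| 4 | For $u=1,2$, form $\mathbf X_u=\big[x_l[\beta\cup\{L-u\}]\big]_{\beta,l}$, where $\beta$ runs over the $(P-1)$-multisets in $\{0,\dots,L-1\}$ with $\min\beta\le D$. |
| 5 | Replace the basis of $\mathcal H$ by the polynomials $\sum_ly_lg_l$, with one left eigenvector $y$ of $\mathbf X_1^\dagger\mathbf X_2$ for each eigenvalue. Repeat step 3 in this basis. |
| 6 | Output $\hat w_{k,i}=x_k[\{0,\dots,0,i,L-1\}]$ and $\hat h_k=\hat w_{k,0}^{\,2-P}\,\hat w_{k,L-1}^{-1}\,g_k$. |

Here $\mathbf X_1^\dagger$ is the pseudoinverse, and the multiset in step 6 begins with $P-2$ zeros. Apart from one $K\times K$ eigendecomposition, the method only solves linear systems of size polynomial in $m$, $R$ and $D$. It finds $K$ in step 2.

**Theorem 3.5.** *Suppose that (A), (B) and (C) hold, and that $P\ge3$ or $D\ge L-2$. Then the decomposition (2.1) is unique, and the method of Table 1 returns it.*

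*Proof.* By (3.6) and (A), $\mathcal R=\operatorname{span}\{s^rh_k:r\le D\}$. By (B), its dimension is $K(D+1)$.

Clearly each $h_k$ lies in $\mathcal H$. Conversely, write $g\in\mathcal H$ as $\sum_kp_kh_k$ with $e=\max_k\deg p_k\le D$. If $e\ge1$, then $s^{D+1-e}g$ lies in $\mathcal R$ and has a nonzero coefficient on some $s^{D+1}h_k$. This contradicts (B). Hence $\mathcal H=\operatorname{span}\{h_k\}$.

Write $h_k=\sum_lG_{kl}g_l$, with $\mathbf G$ invertible. By (B), the systems in step 3 have unique solutions, namely

$$
x_l[\iota]=\sum_kw_k^\iota\,G_{kl}.
$$

The multisets used in step 4 have minimum at most $D$ and maximum at least $L-2$. Their patterns therefore satisfy $d_\alpha\le D+1$, so these entries are available. With $\mathbf F=[w_k^\beta]_{\beta,k}$, we have

$$
\mathbf X_u=\mathbf F\operatorname{diag}(w_{k,L-u})\,\mathbf G .
$$

Up to zero rows, $\mathbf F\operatorname{diag}(w_{k,L-1})$ is the submatrix of $\mathbf A_D$ formed by the columns $(k,D)$. It has full column rank, and so

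$$
\mathbf X_1^\dagger\mathbf X_2=\mathbf G^{-1}\operatorname{diag}(w_{k,L-2}/w_{k,L-1})\,\mathbf G . \tag{3.7}
$$

By (C), the left eigenvectors are the rows of $\mathbf G$, up to scale. After step 5 and a reordering, we have $h_k=c_kg_k$ and $x_k[\iota]=c_kw_k^\iota$ with $c_k\neq0$.

The entries used in step 6 are available, since their patterns have $d_\alpha=0$ if $P\ge3$, and $d_\alpha\le L-1\le D+1$ if $P=2$. With $\lambda_k=c_kw_{k,0}^{P-2}w_{k,L-1}\ne0$, the output is $\hat w_k=\lambda_kw_k$ and $\hat h_k=\lambda_k^{-P}h_k$. These define the original blocks.

Now take any decomposition $(w'_k,h'_k)$ of $\mathcal T$ with $K'\le K$ blocks. By (3.6),

$$
\mathcal R\subset\operatorname{span}\{s^rh'_k:r\le D\}.
$$

Comparing dimensions shows that $K'=K$, that the two spaces are equal, and that the second decomposition satisfies (A). The $h'_k$ are then independent elements of $\mathcal H$. They form a basis of $\mathcal H$ and so satisfy (B). Equation (3.7) used only (A) and (B), so it holds for the second decomposition and shows that (C) holds too. The method therefore returns both decompositions from the same input, and they coincide. ∎

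### 3.4. How many blocks the method recovers

Condition (C) is generic. Condition (B) is generic when

$$
R>(K-1)(D+2), \tag{3.8}
$$

as the choice $h_k=s^{(k-1)(D+2)}$ shows. The remaining issue is (A), which involves only the input filters and is preserved when blocks are removed. We establish it in two ranges.

**Proposition 3.6.** *Let $P\ge2$, $L\ge3$, $K\le m-1$ and $D\ge\Delta-1$. Then (A) holds generically.*

*Proof.* We first show that, generically, $\mu(w_1;s),\dots,\mu(w_K;s)$ are independent at every $s\in\mathbb P^1$. The tuples for which this fails form a closed set, because $\mathbb P^1$ is complete. So one example suffices.

By Lemma 3.1, the image $X\subset\mathbb P^{m-1}$ of $\mu(\cdot\,;1)$ is irreducible, spans $\mathbb P^{m-1}$, and has dimension $L-1\ge2$. A general hyperplane section of an irreducible spanning variety of positive dimension spans the hyperplane. It is irreducible if the variety has dimension at least two [9, Proposition 18.10].

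Applying this twice, a general linear space $\Lambda$ of codimension two is spanned by $m-2$ points of $X$, and $\dim(X\cap\Lambda)=L-3$. By semicontinuity and the finiteness of $\mu(\cdot\,;1)$, generic $w_1,\dots,w_{m-2}$ satisfy

$$
\dim\{[w]\in\mathbb P^{L-1}:\mu(w;1)\in\operatorname{span}_k\mu(w_k;1)\}\le L-3 . \tag{3.9}
$$

The same bound holds with fewer than $m-2$ vectors.

We proceed by induction on $K$, starting from $K=0$. Take generic $w_1,\dots,w_{K-1}$, whose vectors $\mu(w_k;s)$ are independent at every $s$. The set

$$
\mathcal Z=\{(s,[w]):\mu(w;s)\in\operatorname{span}_{k<K}\mu(w_k;s)\}\subset\mathbb P^1\times\mathbb P^{L-1}
$$

is then closed. Suppose that an irreducible component of $\mathcal Z$ maps onto $\mathbb P^{L-1}$. By Lemma 3.1(a), it cannot lie over a single $s$. So it maps onto $\mathbb P^1$, with all fibres of dimension at least $L-2$. At $s=1$ this contradicts (3.9). Some $w_K$ therefore lies outside the projection of $\mathcal Z$, which completes the induction.

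Now take $K=m-1$. The matrix $[\mu_\alpha(w_k;s)]$ defines a surjection of vector bundles on $\mathbb P^1$. Its kernel is a line bundle of degree $-\sum_\alpha d_\alpha$:

$$
0\to\mathcal O(-\Delta)\to\bigoplus_\alpha\mathcal O(-d_\alpha)\to\mathcal O^{K}\to0 .
$$

Twist by $\mathcal O(D)$. Since $H^1(\mathcal O(D-\Delta))=0$, the induced map on global sections is onto. It sends $(p_\alpha)_\alpha$, with $\deg p_\alpha\le D-d_\alpha$, to $\big(\sum_\alpha p_\alpha\mu_\alpha(w_k)\big)_k$. Its matrix is $\mathbf A_D^T$, so (A) holds. ∎

A smaller $D$ weakens the requirement (3.8). The rows of low degree are numerous enough to allow this.

**Proposition 3.7.** *Let $P\ge3$, $0\le D\le(L-3)/3$ and*

$$
K\le\big(\lfloor D/2\rfloor+1\big)\binom{L-3D+P-5}{P-2}. \tag{3.10}
$$

*Then (A) holds generically.*

*Proof.* Split $w$ into three disjoint groups of entries:

$$
a_j=w_j,\quad c_j=w_{L-1-j}\quad(0\le j\le D),\qquad b=(w_{D+1},\dots,w_{L-2-D}).
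$$

Set $a_j=c_j=0$ for $j<0$. Let $x,y\ge0$ with $x+y\le D$, and let $\nu$ be a $(P-2)$-multiset in $\{D+1,\dots,L-2-2D\}$. The number $Q$ of such multisets is the binomial coefficient in (3.10).

Keep only the rows $(\alpha,y)$ of $\mathbf A_D$ with

$$
\alpha=\{0\}\cup(\nu+y)\cup\{L-1-D+x+y\}.
$$

On these rows, the column belonging to the filter $w$ and the shift $r$ is $v_r(a,c)\otimes u_r(b)$, where

$$
v_r(a,c)=(a_{r-y}\,c_{D-r-x})_{x,y},\qquad u_r(b)=(w^{\nu+r})_\nu .
$$

The entries of $u_r(b)$ are distinct monomials in $b$. So for generic $b^1,\dots,b^Q$ and every $r$, the vectors $u_r(b^1),\dots,u_r(b^Q)$ are independent.

It now suffices to find pairs $(a^i,c^i)$, $0\le i\le\lfloor D/2\rfloor$, for which all the vectors $v_r(a^i,c^i)$ are independent. The filters $(a^i,b^q,c^i)$, over all $i$ and $q$, then give independent columns.

Let $e_j$ and $E_{x,y}$ denote unit vectors. Take $a^0=c^0=e_0$, which gives $v_r=E_{D-r,r}$. For $i\ge1$, take $a^i=e_0+\varepsilon e_i$ and $c^i=e_0+\varepsilon e_{D+1-i}$. Then

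$$
\lim_{\varepsilon\to0}\frac{v_r(a^i,c^i)-v_r(a^0,c^0)}{\varepsilon}=
\begin{cases}E_{D-r,\;r-i},&r\ge i,\\ E_{i-1-r,\;r},&r<i.\end{cases}
$$

These vectors lie on the lines $x+y=D-i$ and $x+y=i-1$. For $1\le i\le\lfloor D/2\rfloor$, these lines differ from one another and from $x+y=D$. We have obtained distinct unit vectors, so independence holds for small $\varepsilon\ne0$. ∎

**Theorem 3.8.** *Assume (3.8) and one of the following:*

*(i) $P\ge2$, $L\ge3$, $K\le m-1$ and $D=m(L-1)/P$;*

*(ii) $P\ge3$, $0\le D\le(L-3)/3$ and (3.10).*

*Then, for generic filters, the decomposition (2.1) is unique and the method of Table 1 computes it.*

*Proof.* Conditions (A), (B) and (C) hold generically by the results above. In case (i) we have $D=\Delta\ge L-1$, since the pattern $\{0,\dots,0\}$ has $d_\alpha=L-1$. So Theorem 3.5 applies in both cases. ∎

**Corollary 3.9.** *Let the filters be generic.*

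*(a) Let $P\ge2$, $L\ge3$ and $R\ge m^2L$. The decomposition is unique if and only if $K\le m-1$, and the method then computes it.*

*(b) For each $P\ge3$ there is $c_P>0$ such that, for all $L\ge6$ and $R\ge1$, the method with a suitable $D\le L$ succeeds whenever*

$$
K\le c_P\min\big(R,\sqrt{RL^{P-2}},L^{P-1}\big).
$$

*Proof.* (a) Since $\Delta+2\le mL$, condition (3.8) holds for $D=\Delta$ and $K\le m-1$. If $K\ge m$, then $K>K^*$ and Theorem 3.4(b) applies.

(b) Put $\theta=\sqrt{R/L^{P-2}}$ and $D=\min(\lfloor\theta\rfloor,\lfloor(L-3)/6\rfloor)$. Then $L-3D-2\ge L/3$ and $D+1\ge\min(\theta,L/9)$. The right side of (3.10) is therefore at least

$$
\frac{\min(\theta,L/9)\,(L/3)^{P-2}}{2\,(P-2)!}.
$$

Condition (3.8) holds if $K\le R/(\theta+2)$, and hence if $K\le\frac13\min(R,R/\theta)$. The claim follows because $\theta L^{P-2}=R/\theta=\sqrt{RL^{P-2}}$. ∎

### 3.5. Comparison with existing results

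*Unstructured uniqueness.* Theorem 3.4 cannot be obtained by treating (2.1) as an ordinary CPD. For $P=3$, the tensor $\mathcal T$ has at most $M(2L-1)$ nonzero fibres in each mode, and this number bounds its rank. If $R\ge L$ and $K\ge4L$, the $KR$ terms of (2.1) do not even form a shortest CPD. The structured decomposition nevertheless remains unique up to $K$ of order $L^2$. For $R=1$ the model is the ordinary symmetric CPD, whose generic uniqueness below the generic rank was settled in [5].

*Secant varieties.* Blomenhofer and Casarotti [4] prove uniqueness close to the parameter count for cones that are invariant in an irreducible representation. We have no such representation here. The proof of Proposition 3.3 instead follows the trace-and-residual principle of the Horace method [2], applied in the variable $s$. For $P=3$, the vector $\mu(w;1)$ is the aperiodic triple correlation of $w$. Mixtures of such correlations arise in multi-target detection and were studied in [3] by parameter counts and experiments.

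*Structured algorithms.* The methods of [8, 11, 18] are designed for factors formed by a single circulant or banded matrix. Those of [6, 20] allow several branches but rely on local optimization. So does the method of [10], which treats several circulant blocks with weights that are constant within each block.

*Subspace methods.* Steps 1 and 2 of Table 1 adapt the subspace approach to blind channel identification [1, 15, 21]. Combinations of deconvolution with a CPD also appear in [19]. In that theory, a condition like (A) is assumed or is derived for an unconstrained generic channel. Here each column of the channel has $n$ coefficients but only $L$ parameters, so such genericity results do not apply. Propositions 3.6 and 3.7 supply the missing rank statements, and the first reaches the limit of uniqueness.

## 4. Illustrative examples

**Example 4.1.** Let $P=3$ and $L=R=20$, so that $\mathcal T$ has size $39\times39\times39$. Then $m=210$, $n=1540$ and $K^*=5530/39\approx141.8$. Condition (3.3) holds for $134$ blocks, because $134\le19\cdot4+74$. Hence $133$ generic branches are identifiable, and $142$ are not. Kruskal's condition requires $2KR+2\le3\cdot39$, that is, $K\le2$.

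**Example 4.2.** Let $P=3$, $L=40$ and $D=4$. By Theorem 3.8(ii), the method recovers $78$ generic branches once $R\ge463$. For $P=3$ and $L=8$ we have $m=36$ and $\Delta=84$. The method recovers $35$ generic branches once $R\ge2925$, and $36$ generic branches are not identifiable for any $R$.

**Example 4.3.** Quadratic kernels are often set aside, because matrix factorizations are not unique without further constraints; see, e.g., [7]. The circulant structure supplies enough constraints. For $P=2$ we have $m=L$, so one banded symmetric matrix determines $L-1$ generic branches when $L\ge3$ and $R$ is large. For $L=8$, seven branches are recovered once $R\ge181$.

**Example 4.4.** Let branch $k$ have the nonlinearity $x^P+\sum_{q=1}^{P-1}\gamma_{k,q}x^q$. The kernel of order $P$ is still (2.1), so the results above determine the filters. The kernel of order $q<P$ is the combination, with coefficients $\gamma_{k,q}$, of the order-$q$ blocks of the same filters. If $K\le R$, these blocks are generically independent, as $w_k=e_0$ and $h_k=s^{k-1}$ show. Linear equations then give every $\gamma_{k,q}$. The whole system is thus identified, up to the order and scaling of its branches.

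## 5. Concluding remarks

For $P\ge3$ and $L\ge6$, the number of generic banded circulant blocks that a symmetric tensor determines is given by the parameter count, up to an additive error of order $\min(R,L)$. For sufficiently long output filters it is exactly $\binom{L+P-2}{P-1}-1$, including when $P=2$, and linear algebra attains it.

Several questions remain open. We have not removed the additive gap in Theorem 3.4, which comes mainly from the rounding in (3.3), nor treated $P=2$ with short output filters. When $P=3$ and $R$ is comparable to $L$, the method recovers a number of blocks of order $L$, although order $L^2$ are identifiable. We do not know whether an efficient method can close this gap. Finally, all our results concern exact kernels. A quantitative analysis with noise would require, among other estimates, lower bounds on the smallest singular value of $\mathbf A_D$.
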